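# Grokking with Inertia: Exact Population-Risk Tails for Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026) determined the late-time population risk of linear models trained by heavy ball with weight decay, in terms of exact roots of the training recurrence. We prove such a theorem for smooth nonlinear networks, in discrete time, at a fixed learning rate $\eta$ and with no error floor. The constants are uniform in the weight decay $\lambda$ and the momentum $\beta$, over a range that contains weak regularization and extends past critical damping. Training may start at a $\lambda$-independent distance from equilibrium along the interpolation manifold. It follows that critical damping shortens the delay of a nonlinear network from order $\lambda^{-1}$ to order $\lambda^{-1/2}$. When $1-\beta$ is of order $\sqrt{\eta\lambda}$, we also determine the whole post-interpolation trajectory and the amplitude of the tail. Here the linear picture fails: oscillations transverse to the manifold exert a force as strong as weight decay, with an explicit potential. This force can cancel the leading tail amplitude, and it can produce grokking with no weight decay.

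## 1 Introduction

A network may fit its training set long before it predicts well on new inputs. This delay is called *grokking* (Power et al., 2022). It has been linked to a slow decrease of the weight norm (Liu et al., 2023; Lyu et al., 2024), and its length depends strongly on the optimizer.

The closest quantitative theories are of two kinds. The first treats the optimizer exactly and takes the model to be linear (Xu et al., 2026; Kim, 2026). For heavy ball with $\eta\lambda<(1-\sqrt\beta)^2$, and under spectral separation conditions, the main theorem of Kim (2026) states that

$$\mathcal L_{\rm pop}(\theta_k)-\mathcal L_{\rm pop}(\theta_{\rm eq})=A\rho_0^k+B\rho_0^{2k}+O(\varrho^k),\qquad \varrho<\rho_0^2. \tag{1}$$

Here $\theta_{\rm eq}$ is the regularized equilibrium and $\rho_0$ is an exact characteristic root. The amplitudes depend on the initial state only through the *grokking subspace*, whose directions change population predictions but no training prediction.

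The second kind allows nonlinear models and replaces the optimizer by a flow. Boursier et al. (2025) show that gradient flow with small weight decay follows the Riemannian gradient flow of the norm on the interpolation manifold. Kim (2027) computes its final relaxation rates for deep networks. The nonlinear extension in Kim (2026) is also set in continuous time, and it stops at an error floor.

We treat the optimizer exactly and allow the model to be nonlinear. Linearizing at $\theta_{\rm eq}$ does not suffice, for two reasons. The restoring force is of order $\lambda$ while the curvature of the manifold is of order one, so the usual argument gives a neighborhood that shrinks with $\lambda$. Moreover, the exact root departs at leading order from the rate $\eta\lambda/(1-\beta)$ only when $1-\beta=O(\sqrt{\eta\lambda})$. In that regime transverse and tangential modes decay on the same timescale.

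This paper contributes:

- a population-risk tail for nonlinear networks with exact discrete roots, valid at every iteration and uniform in $(\lambda,\beta)$, without the weak-regularization and tail-separation hypotheses of (1) (Theorem 3, Corollary 4);
- a delay of order $(\eta\lambda)^{-1/2}$ at critical damping (Corollary 5), on a set of initial states whose transverse width is optimal in order (Section 6.3);
- the limiting equation of motion as $\beta\to1$, which determines the tail amplitude and shows that transverse directions enter it at leading order (Theorem 6, Corollary 7);
- grokking without weight decay, on the timescale $1/(1-\beta)$ (Corollary 8, Section 6.2).

**Scope.** Training is full-batch and starts near a nondegenerate manifold of minimizers. Theorem 3 holds on a fixed piece of this manifold around a nondegenerate minimizer of the norm. Section 5 removes the restriction to that piece when $\eta\lambda\asymp(1-\beta)^2$, provided the limiting trajectory converges. We do not analyze the initial fitting phase.

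## 2 Setup: Heavy Ball near an Interpolation Manifold

### 2.1 Objective and Recurrence

Let $\mathcal L_N$ and $\mathcal L_{\rm pop}$ be the training loss and the population risk of a model $f(\cdot;\theta)$, $\theta\in\mathbb R^P$. Put $U=\mathcal L_N+\frac\lambda2\|\theta\|^2$. For a sequence $(a_k)$ write $\mathcal Da_k=a_{k+1}-(1+\beta)a_k+\beta a_{k-1}$. Heavy ball is the recurrence

$$\mathcal D\theta_k=-\eta\nabla U(\theta_k),\qquad k\ge0, \tag{2}$$

with velocity $v_k=\theta_k-\theta_{k-1}$. The learning rate $\eta>0$ is fixed throughout. We abbreviate

$$g=1-\beta,\qquad \alpha=\eta\lambda,\qquad \sigma=\alpha/g .$$

For a smooth map $\Phi$, Taylor's formula at $\theta_k$ gives

$$\mathcal D\Phi(\theta_k)=-\eta\,D\Phi(\theta_k)\nabla U(\theta_k)+O(\|v_k\|^2+\|v_{k+1}\|^2). \tag{3}$$

**Remark (Decoupled decay).** Consider the update $b_{k+1}=\beta b_k-\eta\nabla\mathcal L_N(\theta_k)$, $\theta_{k+1}=(1-\alpha)\theta_k+b_{k+1}$. Eliminating $b_k$ gives exactly (2), with momentum $\beta(1-\alpha)$ and weight decay $(1-\beta)\lambda$. Our results therefore cover both conventions.

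### 2.2 Kernel Geometry

**Assumption 1 (Manifold of minimizers).** $\mathcal M$ is a smooth embedded submanifold of dimension $d$, with $0<d<P$. Near $\mathcal M$, the loss $\mathcal L_N$ is smooth and $\mathcal L_{\rm pop}$ is $C^3$. On $\mathcal M$, both $\mathcal L_N$ and $\nabla\mathcal L_N$ vanish, and $G(p):=\nabla^2\mathcal L_N(p)$ is positive semidefinite with kernel $T_p\mathcal M$.

For the squared loss of a smooth network, the conditions on $\mathcal L_N$ hold near any interpolator whose training Jacobian has full row rank. They also hold for linear models, after subtracting a constant. In both cases $G$ is the empirical Gram matrix $G_N=\frac1N\sum_i\nabla_\theta f(\mathsf x_i)\nabla_\theta f(\mathsf x_i)^\top$.

We write $\pi$ for the nearest-point projection onto $\mathcal M$, $\Pi(p)=D\pi(p)$ for the projection onto $T_p\mathcal M$, and $\operatorname{grad}$ for the Riemannian gradient.

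### 2.3 Reference Point and Hyperparameters

**Assumption 2 (Norm minimizer).** $\theta_\star$ is a critical point of $\frac12\|p\|^2$ on $\mathcal M$, and its Riemannian Hessian $H$ is positive definite.

Let $\mathcal N_N=T_{\theta_\star}\mathcal M$. Let $H_{\rm pop}$ be the Riemannian Hessian of $\mathcal L_{\rm pop}|_{\mathcal M}$ at $\theta_\star$, extended by zero on $\mathcal N_N^\perp$.

For the squared loss, let $G_{\rm pop}$ be the population Gram matrix at $\theta_\star$, and suppose $\operatorname{Ker}G_{\rm pop}\subseteq\mathcal N_N$. The grokking subspace of Kim (2026) is $\mathcal N_N\cap(\operatorname{Ker}G_{\rm pop})^\perp$, with projection $\Pi_{\rm g}$. When derivatives pass under the expectation, $\operatorname{grad}\mathcal L_{\rm pop}(\theta_\star)=\Pi_{\rm g}\nabla\mathcal L_{\rm pop}(\theta_\star)$. If $f(\cdot;\theta_\star)$ is also the target function, which we call the *realizable case*, then $\nabla\mathcal L_{\rm pop}(\theta_\star)=0$ and $H_{\rm pop}=\Pi_{\rm g}G_{\rm pop}\Pi_{\rm g}$.

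**Assumption 3 (Admissible hyperparameters).** For fixed but arbitrary $K\ge1$ and $c_0\in(0,1)$,

$$0\le\beta<1,\qquad 0<\eta\lambda\le K(1-\beta)^2,\qquad \eta\|G(\theta_\star)\|\le2(1+\beta)-c_0 .$$

Weak regularization implies the second condition with $K=1$. The third is linear stability with a margin. We often use $\sigma\le Kg$ and $\sigma^2\le K\alpha$.

In Sections 3 and 4, constants may depend on the losses, $\theta_\star$, $\eta$, $K$, $c_0$ and the exponent $\vartheta$ below. They never depend on $\lambda$, $\beta$, $k$ or the radius $\delta$.

## 3 Exact Mode Spectrum on a Curved Manifold

**Lemma 1 (Equilibrium and normal form).** Under Assumptions 1 and 2, the following hold for small $\lambda>0$.

(i) $U$ has a local minimizer $\theta_{\rm eq}=\theta_\star+O(\lambda)$. The $d$ smallest eigenvalues of $\nabla^2U(\theta_{\rm eq})$ are $\lambda\kappa_1\le\dots\le\lambda\kappa_d$, where the $\kappa_j$ are within $O(\lambda)$ of the eigenvalues of $H$. Their eigenvectors span a space $\mathcal N_\lambda$, which an orthogonal matrix $\Theta_\lambda=\mathrm{Id}+O(\lambda)$ maps onto $\mathcal N_N$.

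(ii) On a fixed ball around $\theta_\star$ there is a chart $\Phi_\lambda=(x,y)\in\mathcal N_N\oplus\mathcal N_N^\perp$, within $O(\lambda)$ in $C^3$ of a fixed chart $\Phi_0$. It satisfies $\Phi_\lambda(\theta_{\rm eq})=0$, $D\Phi_\lambda(\theta_{\rm eq})=\Theta_\lambda$ and $\operatorname{dist}(\theta,\mathcal M)=\|y\|+O(\lambda)$. Moreover,

$$D\Phi_\lambda\nabla U=\big(\lambda H_\lambda x,\ \widehat G_\lambda(x)y\big)+O(\lambda\|x\|^2+\|y\|^2). \tag{4}$$

Here $H_\lambda$ is symmetric with eigenvalues $\kappa_j$. The matrix $\widehat G_\lambda(x)$ is symmetric and uniformly Lipschitz in $x$, and $\widehat G_\lambda(0)=G(\theta_\star)|_{\mathcal N_N^\perp}+O(\lambda)$.

*Proof.* See Appendix A.1. ∎

The slow characteristic roots $\rho_j^\pm$, ordered by $|\rho_j^-|\le|\rho_j^+|$, solve

$$z^2-(1+\beta-\eta\lambda\kappa_j)z+\beta=0. \tag{5}$$

Put $\rho=|\rho_1^+|$. For a linear model every $\kappa_j$ equals $1$, so $\rho=\rho_0$ in the range of (1).

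**Lemma 2 (Size of the roots).** Under Assumptions 1–3, for small $\lambda$,

$$|\rho_j^-|\le\sqrt\beta\le|\rho_j^+|\le\rho,\qquad 1-\rho\asymp\sigma,\qquad |1-\rho_j^+|\le C\sigma,\qquad 1-\rho\le\sqrt{\alpha\kappa_1}.$$

*Proof.* We have $\rho_j^+\rho_j^-=\beta$ and $(1-\rho_j^+)(1-\rho_j^-)=\alpha\kappa_j$. If the roots are real, they are nonnegative and $\beta\le\rho_j^-\le\sqrt\beta\le\rho_j^+<1$. Then $g/2\le1-\rho_j^-\le g$, so $1-\rho_j^+\asymp\sigma$. Also $(1-\rho_j^+)^2\le\alpha\kappa_j$, and $\rho_j^+$ decreases with $\kappa_j$.

If the roots are not real, then $\alpha\kappa_j>(1-\sqrt\beta)^2\ge g^2/4$, so $\sigma\asymp g\asymp\sqrt\alpha$. In this case $|\rho_j^\pm|=\sqrt\beta$ and $|1-\rho_j^+|=\sqrt{\alpha\kappa_j}$. ∎

## 4 The Nonlinear Population-Risk Tail and the Grokking Time

Write $\nabla_{\rm pop}=\nabla\mathcal L_{\rm pop}(\theta_{\rm eq})$.

**Theorem 3 (Population-risk tail for nonlinear networks).** Let Assumptions 1–3 hold and fix $\vartheta\in(0,1)$. There are $c,C,\delta_0>0$ with the following property. Put $\bar\rho=\max\{\sqrt\beta,1-c\}$. Suppose that $\delta\le\delta_0$, $\lambda\le c\delta^2$, and

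$$\|\theta_0-\theta_\star\|\le\delta,\qquad \operatorname{dist}(\theta_0,\mathcal M)+\|v_0\|\le\delta(1-\beta). \tag{6}$$

Then $\bar\rho\le\rho$, and there is an exact solution $\ell_k\in\mathcal N_\lambda$ of the linear recurrence $\mathcal D\ell_k=-\eta\nabla^2U(\theta_{\rm eq})\ell_k$, whose roots are (5), such that the following hold for all $k\ge0$.

(i) **Parameters.** We have $\|\ell_k\|\le C\delta\rho^{(1-\vartheta)k}$ and

$$\|\theta_k-\theta_{\rm eq}-\ell_k\|\le C\delta^2\rho^{(2-\vartheta)k}+C\delta g\bar\rho^{\,k}. \tag{7}$$

(ii) **Population risk.** We have

$$\mathcal L_{\rm pop}(\theta_k)-\mathcal L_{\rm pop}(\theta_{\rm eq})=\langle\nabla_{\rm pop},\ell_k\rangle+\tfrac12\ell_k^\top H_{\rm pop}\ell_k+R_k, \tag{8}$$

$$|R_k|\le C\Big[\big(\|\operatorname{grad}\mathcal L_{\rm pop}(\theta_\star)\|+\sigma\big)\rho^{(2-\vartheta)k}+\rho^{(3-\vartheta)k}+g\bar\rho^{\,k}\big(\|\nabla_{\rm pop}\|+\rho^{(1-\vartheta)k}\big)\Big].$$

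(iii) **Training loss.** We have $\mathcal L_N(\theta_k)\le C(\sigma^2+g^2\bar\rho^{\,2k})$.

*Proof.* See Appendix A.2. The transverse frequencies change by order one along $\mathcal M$, which cannot be treated as a perturbation of the weak damping $g$. We therefore measure the transverse state in a norm that moves with the iterate. The remaining nonlinear forces have total weighted size $O(\delta^2g)$, and the slow recurrence amplifies them by at most $C/g$. ∎

For a linear model with squared loss the chart is affine and the nonlinear forces vanish. The two leading terms of (8) then give the terms $A\rho_0^k$ and $B\rho_0^{2k}$ of (1).

Let $k_{\rm grok}(\varepsilon)$ be the first step from which $\|\theta_k-\theta_{\rm eq}\|$ stays at most $\varepsilon$.

**Corollary 4 (Two-term tail and exact clock).** Take $\vartheta=1/2$ in Theorem 3. Suppose that the least eigenvalue of $H$ is simple and that $\eta\lambda\kappa_1\le(1-c_0)(1-\sqrt\beta)^2$. Let $\hat w$ be a unit eigenvector for $\lambda\kappa_1$. There are a constant $a>0$ and a vector $w\in\mathbb R\hat w$ such that

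$$\theta_k-\theta_{\rm eq}=\rho^kw+O(\rho^{(1+a)k}), \tag{9}$$

$$\boxed{\ \mathcal L_{\rm pop}(\theta_k)-\mathcal L_{\rm pop}(\theta_{\rm eq})=A\rho^k+B\rho^{2k}+O\big(\|\nabla_{\rm pop}\|\rho^{(1+a)k}+\rho^{(2+a)k}\big),\ } \tag{10}$$

where $A=\langle\nabla_{\rm pop},w\rangle$ and $B=\frac12w^\top\nabla^2\mathcal L_{\rm pop}(\theta_{\rm eq})w$.

If $v_0=0$, then $\|w\|\ge|\langle\hat w,\theta_0-\theta_{\rm eq}\rangle|-C\delta^2$. Uniformly over runs with $\|w\|$ bounded below, as $\varepsilon\to0$,

$$k_{\rm grok}(\varepsilon)=\frac{\log(\|w\|/\varepsilon)+O(\varepsilon^a)}{-\log\rho}+O(1).$$

*Proof.* See Appendix A.3. ∎

In the realizable case $\nabla_{\rm pop}=O(\lambda)$ and $B=\frac12(\Pi_{\rm g}w)^\top G_{\rm pop}\Pi_{\rm g}w+O(\lambda)$. If $B$ is of order one, the doubled rate $\rho^{2k}$ governs the tail until $\rho^k$ falls to order $\lambda$.

**Corollary 5 (The fastest clock).** Let Assumptions 1 and 2 hold, with $\eta\|G(\theta_\star)\|<4$. For small $\lambda$ and suitable $K,c_0$, the momentum $\beta=(1-\sqrt{\kappa_1\eta\lambda})^2$ is admissible and minimizes $\rho$. With this momentum, every run as in Theorem 3 satisfies

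$$k_{\rm grok}(\varepsilon)\le1+\frac{\log(C/\varepsilon)}{(1-\vartheta)\sqrt{\kappa_1\eta\lambda}}\qquad(0<\varepsilon<1).$$

*Proof.* Admissibility follows from $g\ge\sqrt{\alpha\kappa_1}$ and $\beta\to1$. For $j=1$, equation (5) has the double root $1-\sqrt{\alpha\kappa_1}$, which is minimal by Lemma 2. Theorem 3(i) gives $\|\theta_k-\theta_{\rm eq}\|\le C\rho^{(1-\vartheta)k}$. ∎

## 5 Transverse Oscillations and the Tail Amplitude

We now let training start far from $\theta_\star$, with transverse data that are any multiple of $1-\beta$.

### 5.1 Frequencies and Actions

Consider a sequence of runs with $g\to0$ and $\alpha/g^2\to\Lambda\in[0,\infty)$. The choice $\lambda=0$ is allowed. Write

$$p_k=\pi(\theta_k),\qquad u_k=(p_k-p_{k-1})/g,\qquad \xi_k=(\theta_k-p_k)/g .$$

Suppose that $(p_0,u_0,\xi_0,\xi_{-1})\to(\bar p,\bar u,\bar\xi,\bar\xi')$ with $\bar p\in\mathcal M$.

Where the distinct positive eigenvalues $h_1<\dots<h_J$ of $G$ have constant multiplicities, they and their eigenprojections $P_j$ are smooth. If also $\eta h_J<4$, define the frequencies and the initial *actions* by

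$$\omega_j(p)=2\arcsin\frac{\sqrt{\eta h_j(p)}}2,\qquad I_j=\frac{\|P_j\bar\xi\|^2-2\cos\omega_j\,\langle P_j\bar\xi,P_j\bar\xi'\rangle+\|P_j\bar\xi'\|^2}{2\sin\omega_j}\bigg|_{\bar p}.$$

The limiting equation on $\mathcal M$, in the time $t=gk$, is

$$\boxed{\ \Pi(p)\ddot p+\dot p=-\operatorname{grad}\Big(\frac\Lambda2\|p\|^2+e^{-t}\sum_jI_j\,\omega_j(p)\Big),\ }\qquad p(0)=\bar p,\quad\dot p(0)=\bar u. \tag{11}$$

**Assumption 4 (Limiting path).** Equation (11) has a solution on $[0,T]$ in an open set $\mathcal O\subseteq\mathcal M$ on which $\eta\|G\|<4$, and one of the following holds.

(a) *Quiet start.* We have $\bar\xi=\bar\xi'=0$, and all sums over $j$ are omitted.

(b) *Transversal resonances.* The multiplicities are constant on $\mathcal O$. For all $i,j,l$, the functions $\omega_i+\omega_j-\omega_l$ and $\omega_i+\omega_j+\omega_l-2\pi$ have only simple zeros along $p(t)$.

### 5.2 The Limit Theorem

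**Theorem 6 (Inertial motion on the manifold).** Under Assumptions 1 and 4, uniformly in $0\le gk\le T$,

$$p_k-p(gk)\to0,\qquad u_k-\dot p(gk)\to0,\qquad \|\xi_k\|^2+\|\xi_{k-1}\|^2\le Ce^{-gk}\sum_jI_j+o(1).$$

The constant $C$ depends only on the distance of the frequencies $\omega_j(p(t))$ from $\{0,\pi\}$. In particular $\mathcal L_N(\theta_k)=O(g^2)$, while $\mathcal L_{\rm pop}(\theta_k)=\mathcal L_{\rm pop}(p(gk))+o(1)$.

*Proof.* See Appendix A.4. ∎

In a linear model the frequencies are constant, so the sum in (11) exerts no force. In a nonlinear model it pushes toward flatter interpolators.

**Corollary 7 (Global tail and its amplitude).** Let Assumptions 1 and 4 hold for every $T$. Suppose that $(p(t),\dot p(t))\to(p_\infty,0)$, with $p_\infty\in\mathcal M$ and $\eta\|G(p_\infty)\|<4$. Suppose also that either $\lambda=0$, or $\Lambda>0$ and $\theta_\star:=p_\infty$ satisfies Assumption 2. Then

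$$\sup_{k\ge0}\|\theta_k-p(gk)\|\to0 .$$

In the second case, Theorem 3 applies from step $\lfloor T/g\rfloor$ on, for some fixed $T$ and all small $g$. If, in addition, the least eigenvalue $\kappa$ of $H$ is simple and $4\kappa\Lambda<1$, then (9) and (10) hold for all $k\ge0$ with constants independent of $g$, and

$$w\ \longrightarrow\ \lim_{t\to\infty}e^{\gamma t}\big(p(t)-\theta_\star\big),\qquad \gamma=\tfrac12\big(1-\sqrt{1-4\kappa\Lambda}\big).$$

*Proof.* Note that $v_k=g(u_k+\xi_k-\xi_{k-1})$. Given a small $\delta$, take $T$ large and then $g$ small. By Theorem 6, the state at $k_0=\lfloor T/g\rfloor$ satisfies (6) around $p_\infty$.

In the second case Assumption 3 holds, and Theorem 3 keeps all later iterates within $C\delta$ of $p_\infty$. If $\lambda=0$, then (4) holds in the chart $\Phi_0$ centered at $p_\infty$, with no need for Assumption 2. Inequality (14) of the appendix then reads $d_{k+1}\le\bar\rho d_k+Cd_k^2$, where $\|v_k\|\le Cd_k$ and $d_{k_0}\le C\delta g$. Hence $\sum_{k\ge k_0}\|v_k\|\le C\delta$. In both cases uniform convergence follows.

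For the last claim, (5) gives $-g^{-1}\log\rho\to\gamma$. Thus $\rho^{k_0}$ is bounded below, and the expansions of Corollary 4 extend to all $k\ge0$. Taking $k=\lfloor t/g\rfloor$ in (9) gives

$$\limsup_{g\to0}\big\|w-e^{\gamma t}(p(t)-\theta_\star)\big\|\le Ce^{-a\gamma t}.$$

Letting $t\to\infty$ shows that both limits exist and agree. ∎

**Corollary 8 (Selection without weight decay).** Let Assumption 1 hold, with $\lambda=0$ and $\bar u=0$. Let $I_j=I\hat I_j$ for fixed $\hat I_j\ge0$, and put $\Omega=\sum_j\hat I_j\omega_j$. Suppose that on an open set $\mathcal O\ni\bar p$ the multiplicities are constant, $\eta\|G\|<4$, and the functions in Assumption 4(b) do not vanish. Suppose that the component $\mathcal C$ of $\{p\in\mathcal O:\Omega(p)\le\Omega(\bar p)\}$ containing $\bar p$ is compact, and that $\|\operatorname{grad}\Omega\|^2\ge c(\Omega-\min_{\mathcal C}\Omega)$ on $\mathcal C$ for some $c>0$.

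Then Corollary 7 applies, and there are $C,c'>0$ such that

$$\Omega(p_\infty)-\min_{\mathcal C}\Omega\le CI^{-c'}\qquad(I\ge1).$$

*Proof.* Put

$$\mathcal E=\frac{e^t}{2I}\|\dot p\|^2+\Omega-\min_{\mathcal C}\Omega,\qquad \mathcal X=\frac{e^t}I\langle\operatorname{grad}\Omega,\dot p\rangle .$$

By (11),

$$\dot{\mathcal E}=-\frac{e^t}{2I}\|\dot p\|^2,\qquad \dot{\mathcal X}=\frac{e^t}I\operatorname{Hess}\Omega[\dot p,\dot p]-\|\operatorname{grad}\Omega\|^2 .$$

The path therefore stays in $\mathcal C$. The covariant derivative of $e^t\dot p$ is $-I\operatorname{grad}\Omega$, so $\|\dot p\|\le CIte^{-t}$ and the path converges.

For a small fixed $\epsilon>0$, the function $\mathcal W=\mathcal E+\epsilon\mathcal X$ satisfies $\dot{\mathcal W}\le-c_1\mathcal E$ with $c_1>0$. For $t\le\frac12\log I$ we have $|\mathcal X|\le CI^{-1/4}$, and so $\dot{\mathcal W}\le-c_1\mathcal W+CI^{-1/4}$. This gives $\mathcal E(\frac12\log I)\le CI^{-c'}$. Since $\mathcal E$ is nonincreasing, the claim follows. ∎

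## 6 Three Computable Models

Each model has two parameters, $\theta=(\mathsf a,\mathsf b)$.

### 6.1 E1: Transverse Velocity Changes the Tail

Take $\eta=1$, the squared loss, the target $0$, inputs with identity second moment, and

$$f(\mathsf x;\theta)=2\mathsf a\sin\big(\tfrac12+\tfrac14\mathsf b^2\big)\,\mathsf x^{(1)}+\mathsf b\,\mathsf x^{(2)}.$$

Train on the single input $(1,0)$. On $\mathcal M=\{\mathsf a=0,\ |\mathsf b|<1.2\}$ the only frequency is $\omega=1+\mathsf b^2/2<2\pi/3$. We have $\theta_\star=\theta_{\rm eq}=0$ and $\kappa_1=1$, and the grokking subspace is the $\mathsf b$-axis.

Start at $\theta_0=(0,1)$ with $v_0=\big(g\sqrt{2I\sin(3/2)},0\big)$. Only the transverse velocity depends on $I$. Equation (11) becomes

$$\ddot{\mathsf b}+\dot{\mathsf b}+(\Lambda+Ie^{-t})\mathsf b=0,\qquad \mathsf b(0)=1,\quad\dot{\mathsf b}(0)=0.$$

For $I>0$, the quantity $\mathsf b^2+\dot{\mathsf b}^2/(\Lambda+Ie^{-t})$ is nonincreasing. Hence $|\mathsf b|\le1$, and by continuity this also holds for $I=0$.

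Let $\Lambda<1/4$ and $\nu=\sqrt{1-4\Lambda}$. With $(\cdot)_n$ the rising factorial, one solution is

$$\phi(t)=\sum_{n\ge0}\frac{(-I)^n}{n!\,(1+\nu)_n}\,e^{-(n+(1+\nu)/2)t}.$$

The weighted Wronskian $e^t(\dot{\mathsf b}\phi-\mathsf b\dot\phi)$ is constant and equals $-\dot\phi(0)$. Integrating the derivative of $\mathsf b/\phi$ for large $t$ gives

$$\lim_{t\to\infty}e^{(1-\nu)t/2}\,\mathsf b(t)=W_\nu(I):=\frac1\nu\sum_{n\ge0}\Big(n+\frac{1+\nu}2\Big)\frac{(-I)^n}{n!\,(1+\nu)_n}.$$

For $0<\Lambda<1/4$, Corollary 7 gives

$$\mathcal L_{\rm pop}(\theta_k)=B\rho_0^{2k}+O(\rho_0^{(2+a)k}),\qquad B\to\tfrac12W_\nu(I)^2 .$$

For example, at $\Lambda=3/16$,

$$W_{1/2}(I)=\cos(2\sqrt I)+\frac{\sin(2\sqrt I)}{4\sqrt I}.$$

The linear theory would give $3/2$ for every $I$. The true limiting amplitude changes sign infinitely often, although the training loss stays $O(\lambda)$. For $\lambda=0$, the limiting population risk is multiplied by $W_1(I)^2=J_0(2\sqrt I)^2$, where $J_0$ is the Bessel function.

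### 6.2 E2: A Diagonal Network Groks without Weight Decay

Let $f(\mathsf x;\theta)=\mathsf a^2\mathsf x^{(1)}+\mathsf b^2\mathsf x^{(2)}$, with target $\mathsf x^{(1)}$, squared loss, and the single training input $(1,2)$. Then $\mathcal M$ is the ellipse $\mathsf a^2+2\mathsf b^2=1$, and $h=4+8\mathsf b^2\le8$. For $\eta<3/8$ there is no resonance. The frequency has a nondegenerate minimum at $\mathsf b=0$, where the network equals the target, and its only other critical points have $\mathsf a=0$.

Corollary 8 therefore applies from every $\bar p$ with $\mathsf a\mathsf b\ne0$. With $\lambda=0$ and $I$ fixed, the training loss is $O(g^2)$ at all steps. The population risk keeps its initial value, up to $o(1)$, for $o(1/g)$ steps. It ends at $O(I^{-c'})+o(1)$.

### 6.3 E3: The Width in (6) Is Optimal

Take $\eta=1$ and $\mathcal L_N=\frac32\mathsf a^2+\frac13\mathsf a^3$, so that $\theta_\star=0$. On $\mathsf b=0$ the recurrence reads

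$$\mathsf a_{k+1}+\mathsf a_k+\mathsf a_{k-1}+g(\mathsf a_k-\mathsf a_{k-1})+\lambda\mathsf a_k+\mathsf a_k^2=0.$$

Put $\mathsf a_k=2g\operatorname{Re}(\zeta\varpi^k)+g^2s$, with $\varpi=e^{2\pi\mathrm i/3}$. The recurrence is equivalent to

$$(1-\bar\varpi+\lambda/g+2gs)\zeta+\bar\zeta^2=0,\qquad (3+\lambda)s+2|\zeta|^2+g^2s^2=0 .$$

At $g=\lambda=\lambda/g=0$ there is a solution with $|\zeta|=\sqrt3$, and its real Jacobian determinant is $3(3-12)\ne0$. By the implicit function theorem, heavy ball has a 3-cycle of amplitude $\asymp g$ for all small $g$ and all $\lambda\le Kg^2$. Theorem 3 thus fails if $\delta(1-\beta)$ in (6) is replaced by a large multiple of $1-\beta$.

## 7 Related Work and Limitations

**Grokking and weight decay.** The decomposition of the null space, the form of (1) and the distinction between coupled and decoupled clocks come from Kim (2026). The curvature-corrected rates $\kappa\lambda$ were obtained for gradient flow by Kim (2027), where discrete steps and momentum appear in only one proposition. Muscarnera et al. (2026) propose critically damped momentum to speed up generalization after interpolation. Table 1 compares the closest results.

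| Work | Model | Dynamics | Conclusion |
|---|---|---|---|
| Xu et al. (2026) | linear | gradient descent | bounds on the delay |
| Kim (2026), main theorem | linear | heavy ball, weak regularization | exact tail |
| Kim (2026), extension | nonlinear | overdamped flow | rate bounds above a floor |
| Boursier et al. (2025) | nonlinear | gradient flow | first-order limiting flow |
| Kim (2027) | nonlinear | gradient flow | function dynamics and final rates |
| This paper | nonlinear | heavy ball, through critical damping | uniform tail with exact roots; second-order limit and amplitude |

*Table 1: Comparison with the closest analyses.*

**Local acceleration.** For one fixed objective, the asymptotic rate of heavy ball near a minimizer is classical (Polyak, 1964). Kassing and Weissmann (2024) extend it under a Polyak–Łojasiewicz inequality. Theorem 3 controls the neighborhood and the constants as the condition number diverges. Cycles are a known obstruction to acceleration (Lessard et al., 2016; Goujaud et al., 2023), and E3 is a small-amplitude version of that obstruction. The forward and backward sums in Appendix A.2 follow the Lyapunov–Perron method.

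**Strong constraining forces.** Potentials of the form $\sum_jI_j\omega_j$ are known for continuous Hamiltonian systems (Rubin and Ungar, 1957; Takens, 1980). Our proof of Theorem 6 follows the compactness strategy of Bornemann (1998), including his treatment of resonance crossings. Hairer and Lubich (2016) found a modified action for the Störmer–Verlet method with one state-dependent frequency. Theorem 6 treats the damped recurrence with several frequencies on a curved manifold, and Corollary 7 carries it to infinite time.

**Other forces toward flatness.** Gradient noise also moves parameters toward flatter minimizers (Li et al., 2022; Cowsik et al., 2022), as do oscillations at the edge of stability (Damian et al., 2023). The force in (11) is deterministic and acts strictly inside the stable range.

**Limitations.** Assumption 1 excludes points where the rank of $G$ drops. Assumption 2 excludes continuous symmetries that preserve the norm and move $\theta_\star$. For starts that are not quiet, we do not treat eigenvalue crossings or persistent resonances. The constants are not tracked in the width or the sample size. Whether the selected interpolator generalizes depends on the task.

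## 8 Conclusion

The description of the population-risk tail by exact roots extends to nonlinear networks, uniformly in the weight decay and the momentum. Curvature changes the roots through the factors $\kappa_j$, and critical damping gives a delay of order $\lambda^{-1/2}$. At high momentum the amplitudes are no longer determined by the grokking subspace alone, because the transverse actions contribute at leading order. The main open cases are singular limit points and initial training losses much larger than $(1-\beta)^2$.

## References

- F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Lecture Notes in Mathematics 1687, Springer, 1998.
- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. NeurIPS, 2025. arXiv:2505.20172.
- A. Cowsik, T. Can, P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400, 2022.
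- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv preprint, 2023.
- E. Hairer, C. Lubich. Long-term analysis of the Störmer–Verlet method for Hamiltonian systems with a solution-dependent high frequency. *Numer. Math.* 134, 2016.
- S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv preprint, 2024.
- T. Kim. Grokking on the weight-decay clock: a rate hierarchy from softly broken symmetries. arXiv:2607.23967, 2026.
- T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2027.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
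- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Z. Liu, E. Michaud, M. Tegmark. Omnigrok: grokking beyond algorithmic data. ICLR, 2023.
- K. Lyu, J. Jin, Z. Li, S. Du, J. D. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- L. Muscarnera, S. Ruhrberg Estévez, Y. Xiao, M. van der Schaar. Fast generalization after interpolation via critically damped momentum optimization. arXiv:2606.01521, 2026.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- H. Rubin, P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.* 10, 1957.
- F. Takens. Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*, Springer, 1980.
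- M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791, 2026.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

Choose isometries $E(p):\mathcal N_N^\perp\to(T_p\mathcal M)^\perp$ that depend smoothly on $p$ near $\theta_\star$, with $E(\theta_\star)$ the identity. Define

$$\Phi_0(\theta)=\big(\Pi(\theta_\star)(p-\theta_\star),\ E(p)^\top(\theta-p)\big),\qquad p=\pi(\theta).$$

Then $D\Phi_0(\theta_\star)=\mathrm{Id}$. Since $\nabla\mathcal L_N(p+Ey)=G(p)Ey+O(\|y\|^2)$, the field $\nabla\mathcal L_N$ becomes, in this chart,

$$F_0(x,y)=(0,\widehat G(x)y)+O(\|y\|^2),\qquad \widehat G=E^\top GE\succ0 .$$

The field $\nabla U$ becomes $F_0+\lambda Z$, where $Z=(Z^x,Z^y)$ is smooth and $Z^x(x,0)=Hx+O(\|x\|^2)$.

Substitute $y=\lambda\bar y$ in $F_0+\lambda Z=0$ and divide by $\lambda$. The resulting equation is smooth in $(x,\bar y,\lambda)$. At $\lambda=0$ it reads $Z^x(x,0)=0$ and $\widehat G(x)\bar y+Z^y(x,0)=0$. At $x=0$ its Jacobian is block triangular, with diagonal blocks $H$ and $\widehat G(0)$. The implicit function theorem gives a critical point $\theta_{\rm eq}=\theta_\star+O(\lambda)$.

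As $\nabla^2U(\theta_{\rm eq})=G(\theta_\star)+O(\lambda)$, the spectral gap of $G(\theta_\star)$ gives $\mathcal N_\lambda$ and $\Theta_\lambda$. Set

$$\Phi_\lambda=\Theta_\lambda D\Phi_0(\theta_{\rm eq})^{-1}\big(\Phi_0-\Phi_0(\theta_{\rm eq})\big),$$

and let $F_\lambda$ be the field $\nabla U$ in this chart. The difference $F_\lambda-F_0$ is $O(\lambda)$ in $C^2$ and vanishes at $0$. Its derivative there is

$$\Theta_\lambda\nabla^2U(\theta_{\rm eq})\Theta_\lambda^\top-G(\theta_\star)=\lambda\operatorname{diag}(H_\lambda,S_\lambda),$$

with $H_\lambda$ and $S_\lambda$ symmetric and bounded. This proves (4), with $\widehat G_\lambda=\widehat G+\lambda S_\lambda$.

In the chart $\Phi_0$, the Jacobian of the field at its zero is $\operatorname{diag}(0,\widehat G(0))+O(\lambda)$, and its $xx$ block is $\lambda H+O(\lambda^2)$. Conjugation by $\mathrm{Id}+O(\lambda)$ changes that block by $O(\lambda^2)$. Hence $H_\lambda=H+O(\lambda)$, and $\nabla^2U(\theta_{\rm eq})$ is positive definite. ∎

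### A.2 Proof of Theorem 3

Write $(x_k,y_k)=\Phi_\lambda(\theta_k)$. We will choose a norm $e_k\asymp\|y_k\|+\|y_{k-1}\|$ of the transverse state, and we put

$$d_k=\|x_k-x_{k-1}\|+e_k,\qquad n_k=\alpha\|x_k\|^2+d_k^2 .$$

Since $\lambda\le Cg\sqrt\lambda\le C\delta g$, condition (6) gives $\|x_0\|+\|x_{-1}\|\le C\delta$ and $d_0\le C\delta g$.

**Step 1: transverse contraction.** Inside the chart, $\|v_k\|\le Cd_k$ and $\|v_{k+1}\|\le C\sqrt{n_k}$. Equations (3) and (4) give

$$\mathcal Dx_k+\alpha H_\lambda x_k=\mathsf f_k,\quad \|\mathsf f_k\|\le Cn_k,\qquad y_{k+1}=M(x_k)y_k-\beta y_{k-1}+O(n_k), \tag{12}$$

where $M(x)=(1+\beta)\mathrm{Id}-\eta\widehat G_\lambda(x)$ is symmetric. After shrinking the chart, Assumption 3 gives $\|M(x)\|\le1+\beta-c_1$ for some $c_1>0$.

Fix $g_0\le1/2$ so small that $\|M(x)\|\le2\sqrt\beta-c_1/2$ whenever $g\le g_0$. For such $g$, the form

$$V_x(y,y')=\|y\|^2-\langle y,M(x)y'\rangle+\beta\|y'\|^2 \tag{13}$$

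is uniformly positive definite. Expanding shows that $V_x(My-\beta y',y)=\beta V_x(y,y')$. Set $e_k=V_{x_k}(y_k,y_{k-1})^{1/2}$. Then

$$e_{k+1}\le(1+C\|v_{k+1}\|)\big(\sqrt\beta\,e_k+Cn_k\big)\le\sqrt\beta\,e_k+Cn_k .$$

For $g\ge g_0$, consider the maps $\mathsf T(y,y')=(My-\beta y',y)$ at $x=0$ and $\lambda=0$. They form a compact family with spectral radii below one, so $\|\mathsf T^n\|\le C(1-2c)^n$ uniformly, for some $c\in(0,1/4)$. The norm $\sup_n(1-2c)^{-n}\|\mathsf T^n\cdot\|$ is uniformly equivalent to the Euclidean norm, and $\mathsf T$ contracts it by the factor $1-2c$. Use it to define $e_k$. On a small chart, the perturbation $O(\|x_k\|+\lambda)$ of $M$ costs at most $ce_k$.

In both cases, using also the first equation of (12),

$$e_{k+1}\le\bar\rho e_k+Cn_k,\qquad d_{k+1}\le\bar\rho d_k+C\alpha\|x_k\|+Cn_k. \tag{14}$$

Here $1-\bar\rho\asymp g$. By Lemma 2, $\bar\rho\le\rho$ for small $\lambda$.

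**Step 2: solving the slow recurrence.** For a sequence $z$ put $\|z\|_r=\sum_{k\ge0}r^{-k}\|z_k\|$. We first note that

$$r\in[\rho^2,1],\quad 0\le s\le\bar\rho,\quad |r-s|\ge c'\sigma\quad\Longrightarrow\quad|r-s|\ge c''g. \tag{15}$$

Indeed, $r-s\ge(1-\bar\rho)-2(1-\rho)\ge g/C-C\sigma$, and one of the two lower bounds is of order $g$.

Diagonalize $H_\lambda$. For one component, with roots $\rho^\pm$, the first equation of (12) factors as

$$z_{k+1}-\rho^-z_k=\mathsf f_k,\qquad x_k-\rho^+x_{k-1}=z_k .$$

Let $r\in[\rho^2,1]$ be at distance at least $c'\sigma$ from $|\rho^-|$. If $r\ge|\rho^+|$, forward summation and (15) give

$$\|z\|_r\le\frac Cg\big(|z_0|+\|\mathsf f\|_r\big),\qquad |x_k|\le r^k\big(|x_{-1}|+\|z\|_r\big).$$

By Lemma 2, $|z_0|\le C\delta g$. Hence

$$|x_k|\le C\big(\delta+\|\mathsf f\|_r/g\big)r^k, \tag{16}$$

and only the terms $\mathsf f_j$ with $j<k$ are needed.

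Without the condition $r\ge|\rho^+|$, define a particular solution by

$$z_k^\circ=\begin{cases}\sum_{0\le j<k}(\rho^-)^{k-1-j}\mathsf f_j,&|\rho^-|<r,\\-\sum_{j\ge k}(\rho^-)^{k-1-j}\mathsf f_j,&|\rho^-|>r,\end{cases}\qquad x_k^\circ=\begin{cases}\sum_{0\le j\le k}(\rho^+)^{k-j}z_j^\circ,&|\rho^+|\le r,\\-\sum_{j>k}(\rho^+)^{k-j}z_j^\circ,&|\rho^+|>r.\end{cases}$$

Then $\|z^\circ\|_r\le\|\mathsf f\|_r/\big|r-|\rho^-|\big|$ and $|x_k^\circ|\le r^k\|z^\circ\|_r$. Taking real parts, we obtain a real solution with

$$|x_k^\circ|\le Cr^k\|\mathsf f\|_r/g. \tag{17}$$

**Step 3: bounding the nonlinear forces.** Put $\epsilon=\vartheta/5$, $r=\rho^{1-\epsilon}$ and $\bar r=\bar\rho^{\,1-\epsilon}\le r$. Then $r-\bar\rho\ge\bar r-\bar\rho\ge g/C$. We claim that, for $D=C_1\delta$ with a suitable constant $C_1$,

$$n_k\le D^2\big(g^2\bar r^{\,2k}+\alpha r^{2k}\big)\qquad\text{for all }k\ge0. \tag{18}$$

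Suppose this holds for $k<k_1$. Since $1-\bar r\asymp g$ and $1-r\asymp\alpha/g$, we have $\sum_{k<k_1}r^{-k}n_k\le CD^2g$. For $k\le k_1$, inequalities (16) and then (14) give

$$\|x_k\|\le C(\delta+D^2)r^k,\qquad d_k\le C(\delta+D^2)\big(g\bar r^{\,k}+\sigma r^k\big).$$

Using $\sigma^2\le K\alpha$, we obtain (18) at $k_1$ with $C_2(\delta+D^2)^2$ in place of $D^2$, where $C_2$ does not depend on $C_1$. Choose $C_1^2=4C_2$, and then $\delta_0$ so small that $D^2\le\delta$. These bounds also give $\|\theta_{k_1}-\theta_{\rm eq}\|+\|v_{k_1+1}\|\le C\delta$, so the next iterate stays in the chart. This completes the induction, and it shows that $\|x_k\|\le C\delta r^k$ for all $k$.

**Step 4: extracting the modes.** The interval $[\rho^{2-3\epsilon},\rho^{2-4\epsilon}]$ has length $\asymp\sigma$. It therefore contains a point $r_2$ at distance at least $c'\sigma$ from $\bar\rho$ and from all the $|\rho_j^-|$. We have $\bar r^{\,2}/r_2\le\bar\rho^{\,\epsilon}$ and $r^2/r_2\le\rho^\epsilon$. Thus (18) gives

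$$\|\mathsf f\|_{r_2}\le C\delta^2g. \tag{19}$$

Let $x^\circ$ be the particular solution for the radius $r_2$, and set $\ell_k=\Theta_\lambda^\top(x_k-x_k^\circ)$. This sequence lies in $\mathcal N_\lambda$ and solves the linear recurrence. By (17),

$$\|x_k-\Theta_\lambda\ell_k\|\le C\delta^2r_2^k,\qquad \|\ell_k\|\le C\delta r^k .$$

Next, sum the first inequality of (14). Using $\bar r^{\,2}\le\bar\rho^{\,3/2}$, $r^2\le r_2$ and (15),

$$e_k\le C\delta g\bar\rho^{\,k}+C\delta^2\alpha\,\frac{\bar\rho^{\,k}+r_2^k}{|\bar\rho-r_2|}\le C\delta g\bar\rho^{\,k}+C\delta^2\sigma r_2^k. \tag{20}$$

Since $\theta_k-\theta_{\rm eq}=\Theta_\lambda^\top(x_k+y_k)+O(\|x_k\|^2+\|y_k\|^2)$, part (i) follows.

**Step 5: the losses.** Let $\widehat L=\mathcal L_{\rm pop}\circ\Phi_\lambda^{-1}$. Taylor's formula gives

$$\widehat L(x,y)-\widehat L(0)=\langle\partial_x\widehat L(0),x\rangle+\tfrac12x^\top\partial_x^2\widehat L(0)x+O\Big(\|x\|^3+\|y\|\big(\|\nabla_{\rm pop}\|+\|x\|+\|y\|\big)\Big).$$

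The vector $\partial_x\widehat L(0)$ is the $x$-component of $\Theta_\lambda\nabla_{\rm pop}$, and it equals $\operatorname{grad}\mathcal L_{\rm pop}(\theta_\star)+O(\lambda)$. The chart $\Phi_0$ presents $\mathcal M$ as a graph over its tangent space, so its Christoffel symbols vanish at $0$. Hence $\partial_x^2\widehat L(0)=H_{\rm pop}+O(\lambda)$.

Insert the bounds of Step 4, and use $\lambda\le C\sigma$ and $r^3\le rr_2\le\rho^{3-\vartheta}$. This gives (ii). Finally, $\mathcal L_N(\theta_k)\le C(e_k+\lambda)^2$, and (20) gives (iii). ∎

### A.3 Proof of Corollary 4

While the roots of (5) are real and distinct,

$$\frac{d\rho^+}{d\kappa}=-\frac{\alpha\rho^+}{\rho^+-\rho^-}\le-\frac\sigma2 .$$

By hypothesis, this range extends to $\kappa_1/(1-c_0)$, and $\kappa_2-\kappa_1$ is bounded below if $d\ge2$. So $\bar\rho$ and the moduli of all roots other than $\rho$ are at most $\rho-c'\sigma$. Choose $a\in(0,1/2]$ so that $r_3=\rho^{1+a}\ge\rho-c'\sigma/2$. By (19), $\|\mathsf f\|_{r_3}\le C\delta^2g$.

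By (16), the components of $x_k$ with $j\ge2$ are $O(r_3^k)$. For the first component, $z_k=x_k-\rho x_{k-1}$ satisfies $\|z\|_{r_3}\le C\delta$ by forward summation, and the forcing contributes at most $C\delta^2$ of this. Hence

$$\rho^{-k}x_k=\rho x_{-1}+\sum_{j\le k}\rho^{-j}z_j$$

converges, with error $O(\rho^{ak})$. Together with (20), this proves (9). Taylor expansion at $\theta_{\rm eq}$ gives (10), and solving $\|w\|\rho^k(1+O(\rho^{ak}))=\varepsilon$ gives the formula for $k_{\rm grok}$.

If $v_0=0$, the limit of $\rho^{-k}x_k$ is $\frac{\rho-\beta}{\rho-\rho_1^-}x_0+O(\delta^2)$. The fraction is at least one, and $|x_0|=|\langle\hat w,\theta_0-\theta_{\rm eq}\rangle|+O(\delta^2)$. ∎

### A.4 Proof of Theorem 6

Fix a compact neighborhood $\mathcal O'\subset\mathcal O$ of the path, and a number $M_0$ to be chosen in Step 5. Let $k_*$ be the first step at which $gk\ge T$, or $p_k\notin\mathcal O'$, or $\|u_k\|+\|\xi_k\|+\|\xi_{k-1}\|>M_0$. Steps 1–4 concern $k<k_*$, and their constants may depend on $M_0$.

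**Step 1: equations and compactness.** We have $v_k,v_{k+1}=O(g)$ and $D\pi(\theta_k)\nabla U(\theta_k)=O(g^2)$. By (3), $\mathcal Dp_k=O(g^2)$, so $u_{k+1}-u_k=O(g)$. Expanding (2) at $p_k$ gives

$$\mathcal Dp_k+g\,\mathcal D\xi_k=-\eta g\,G(p_k)\xi_k-\tfrac12\eta g^2\nabla^3\mathcal L_N(p_k)[\xi_k,\xi_k]-\alpha p_k+O(g^3). \tag{21}$$

The normal part of $\mathcal Dp_k$ is $g^2\,\mathrm{II}[\Pi u_k,\Pi u_k]+O(g^3)$, where $\mathrm{II}$ is the second fundamental form at $p_k$.

Let $E(p)$ be a local orthonormal frame of a $G$-invariant subbundle of the normal bundle. Since $u_k$ is bounded, a bounded number of time intervals suffices, with one frame on each. Put $q_k=E(p_k)^\top\xi_k$, $\widehat G=E^\top GE$ and $\dot E_k=DE(p_k)[\Pi u_k]$. Then

$$E(p_k)^\top\xi_{k\pm1}=q_{k\pm1}\mp g\dot E_k^\top\xi_{k\pm1}+O(g^2).$$

Multiplying (21) by $E(p_k)^\top/g$ therefore gives

$$q_{k+1}-\big(2-\eta\widehat G(p_k)\big)q_k+q_{k-1}=g\Big[-(q_k-q_{k-1})+\dot E_k^\top(\xi_{k+1}-\xi_{k-1})-\tfrac\eta2E^\top\nabla^3\mathcal L_N[\xi_k,\xi_k]+m_k\Big]+O(g^2). \tag{22}$$

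Here $m_k=-E^\top\big(\mathrm{II}[\Pi u_k,\Pi u_k]+\alpha g^{-2}p_k\big)$ is bounded and has increments $O(g)$.

In case (b), take one frame $E_j$ for each eigenspace, so that $2-\eta\widehat G=2\cos\omega_j$. Define

$$Q_{j,k}=\|q_{j,k}\|^2-2\cos\omega_j(p_k)\langle q_{j,k},q_{j,k-1}\rangle+\|q_{j,k-1}\|^2 .$$

Dropping the index $j$, we have the identity

$$Q_{k+1}-Q_k=\big\langle q_{k+1}-q_{k-1},\,q_{k+1}-2\cos\omega(p_k)q_k+q_{k-1}\big\rangle-2\big(\cos\omega(p_{k+1})-\cos\omega(p_k)\big)\langle q_{k+1},q_k\rangle. \tag{23}$$

By (22), these increments are $O(g)$. A change of frame also alters $Q_k$ by only $O(g)$.

Interpolate linearly in $t=gk$, and hold all quantities constant after $k_*$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $gk_*\to T_*$ and $p_k$, $u_k$, $Q_{j,k}$ converge uniformly. On $[0,T_*]$ the limits are $\tilde p$, $\dot{\tilde p}$ and $Q_j$, and all are Lipschitz.

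**Step 2: quiet starts stay quiet.** In case (a), let $E$ span the whole normal bundle. Put $\tilde q_k=q_k-g(\eta\widehat G(p_k))^{-1}m_k$, with $m_{-1}=m_0$. The correction has increments $O(g^2)$. So $\tilde q$ satisfies (22) with right-hand side $O\big(g\|\tilde q_k\|+g\|\tilde q_{k-1}\|+g^2\big)$.

Measure $(\tilde q_k,\tilde q_{k-1})$ in the norm $\tilde e_k$ given by (13), with $\beta=1$ and $M=2-\eta\widehat G(p_k)$. Then $\tilde e_{k+1}\le(1+Cg)\tilde e_k+Cg^2$. Since $\tilde e_0\to0$, Grönwall's inequality shows that $\xi_k\to0$ uniformly.

**Step 3: decay of the actions.** In case (b), split time into blocks of $n$ steps, with $n$ fixed. On a block starting at $k$, equation (22) gives

$$q_{j,k+s}=\operatorname{Re}\big(\zeta_je^{\mathrm i\omega_js}\big)+O_n(g),\qquad -1\le s\le n .$$

Here the frequencies are frozen at $p_k$, and the complex vectors $\zeta_j$ satisfy $\|\zeta_j\|^2\sin^2\omega_j=Q_{j,k}$. Freezing any other smooth function of $(p_k,u_k)$ also costs $O_n(g)$. A harmonic whose frequency stays away from $2\pi\mathbb Z$ has block average $O(1/n)$.

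Consider a compact time interval on which no function in Assumption 4(b) vanishes along $\tilde p$. Insert (22) into (23). The following terms have negligible block averages.

- The term $m_k$ produces the frequency $\omega_j$.
- The term with $\nabla^3\mathcal L_N$ produces the frequencies $\pm\omega_i\pm\omega_l\pm\omega_j$. These avoid $2\pi\mathbb Z$ on the chosen interval.
- The term with $\dot E_j$ produces the frequencies $\omega_j\pm\omega_l$ for $l\ne j$. Its part with $l=j$ vanishes, because $\dot E_j^\top E_j$ is antisymmetric.

Up to $O(1/n)+O_n(g)$, the two remaining averages are

$$\overline{\langle q_{k+1}-q_{k-1},q_k-q_{k-1}\rangle}=Q,\qquad \overline{\langle q_{k+1},q_k\rangle}=\frac{Q\cos\omega}{2\sin^2\omega}.$$

Sum over blocks, let $g\to0$, and then let $n\to\infty$. We obtain $\dot Q_j=(-1+\dot\omega_j\cot\omega_j)Q_j$. Thus $\mathcal I_j:=Q_j/(2\sin\omega_j(\tilde p))$ satisfies $\dot{\mathcal I}_j=-\mathcal I_j$ on every such interval. Also $\mathcal I_j(0)=I_j$.

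**Step 4: the tangential force.** Let $\varphi\in C_c^\infty((0,T_*);\mathbb R^P)$ and $X_k=\Pi(p_k)\varphi(gk)$. Pair (21) with $X_k/g$ and sum over $k$.

The term $G(p_k)\xi_k$ is orthogonal to $X_k$. The sequence $X_k$ has first differences $O(g)$ and second differences $O(g^2)$, so summation by parts gives $\sum_k\langle X_k,\mathcal D\xi_k\rangle=O(g)$. Since $\mathcal Dp_k/g=u_{k+1}-u_k+gu_k$, the terms $\mathcal Dp_k$ and $\alpha p_k$ together converge to

$$\int\big\langle\Pi(\tilde p)\varphi,\ \ddot{\tilde p}+\dot{\tilde p}+\Lambda\tilde p\big\rangle\,dt .$$

For a tangent vector $X$ we have $\nabla^3\mathcal L_N[X,\xi,\xi]=\xi^\top(\partial_XG)\xi$. In case (a) this tends to zero by Step 2. In case (b), average it over blocks as in Step 3. Only the frequencies $\omega_i\pm\omega_j$ occur, so the averaging is valid on all of $[0,T_*]$. Differentiating $GE_j=h_jE_j$ gives $E_j^\top(\partial_XG)E_j=(\partial_Xh_j)\mathrm{Id}$. Also $\eta\,\partial_Xh_j=2\sin\omega_j\,\partial_X\omega_j$. Hence

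$$\overline{\tfrac\eta2\,\xi^\top(\partial_XG)\xi}=\sum_j\frac{\eta\,\partial_Xh_j}2\cdot\frac{Q_j}{2\sin^2\omega_j}=\sum_j\mathcal I_j\,\partial_X\omega_j .$$

So $\tilde p$ solves (11) on $[0,T_*]$, with $\mathcal I_j(t)$ in place of $I_je^{-t}$.

**Step 5: identification.** In case (a), uniqueness for (11) gives $\tilde p=p$ on $[0,T_*]$.

In case (b), let $t_1\le T_*$ be maximal such that $(\tilde p,\dot{\tilde p},\mathcal I_j)=(p,\dot p,I_je^{-t})$ on $[0,t_1]$. Suppose that $t_1<T_*$. The curve $\tilde p$ is $C^1$ and has the position and velocity of $p$ at $t_1$. Every resonance function is therefore nonzero at $t_1$, or has a nonzero derivative there along $\tilde p$. So there is no resonance on some interval $(t_1,t_2)$. Step 3 and continuity give $\mathcal I_j=I_je^{-t}$ on that interval. Step 4 and uniqueness then give $\tilde p=p$ on it, which contradicts the choice of $t_1$. Hence $t_1=T_*$.

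It follows that, uniformly for $k\le k_*$,

$$\|\xi_k\|^2+\|\xi_{k-1}\|^2\le\sum_j\frac{Q_{j,k}}{1-|\cos\omega_j(p_k)|}\le Ce^{-gk}\sum_jI_j+o(1),$$

where $C$ is independent of $M_0$. In case (a) the left side is $o(1)$ by Step 2.

In both cases $p_{k_*}\to p(T_*)$, which is interior to $\mathcal O'$, and $u_{k_*}\to\dot p(T_*)$. If $M_0$ was chosen large enough, then for small $g$ the only possible cause of stopping is $gk_*\ge T$. Thus $T_*=T$. All subsequential limits agree, so the whole sequence converges. ∎
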